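\documentclass[a4paper,12pt,fleqn]{article}
\usepackage[fleqn]{amsmath}
\usepackage{amsfonts,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}

\title{\normalsize A SHORT PROOF OF THE PARABOLIC CYLINDER INTEGRAL FOR THE
DISTRIBUTION OF THE SQUARE SUM OF DIRICHLET RANDOM VARIABLES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Royen (2010) expressed the distribution function of the square sum of a
Dirichlet vector with $n\ge2$ components as a single integral over a product of
parabolic cylinder functions, provided that the sum $\alpha$ of the parameters
exceeds 1. We give a short proof of this formula, which uses neither the
inversion of a transform nor an asymptotic expansion. The integral is the
expectation of a discontinuous factor, and this factor is evaluated by
differentiating a Wronskian. If the integral is read as an improper one, the same
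proof gives the formula for all $\alpha>0$, as Royen had conjectured.
\end{abstract}

\section{Introduction and Notation}

If $n-1$ independent uniform points cut the unit interval into pieces of lengths
$Y_1,\ldots,Y_n$, then
\[
   U_n^2=Y_1^2+\ldots+Y_n^2
\]
is known as Greenwood's statistic. The lengths have a Dirichlet distribution with
all parameters equal to 1, and the same square sum can be formed for arbitrary
positive parameters $\alpha_1,\ldots,\alpha_n$ with sum $\alpha$.

Percentage points of Greenwood's statistic for small $n$ are due to Burrows
(1979), Currie (1981) and Stephens (1981). For general parameters with
$\alpha>1$, Royen (2010, Theorem 2) found the representation (\ref{main}) below
of the cumulative distribution function (cdf) of $U_n^2$, and he conjectured it
for all $\alpha>0$. His proof, the only earlier one known to us, compares the
Laplace transforms of the two sides. On one side it takes a known transform of a
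parabolic cylinder function, extends it to the boundary of its sector of
validity, and justifies a change of the order of integration by the asymptotics
of confluent hypergeometric functions. On the other side it inverts a bivariate
Laplace transform in one variable, passes to a conditional density, and shifts
and rotates an infinite contour under a product of $n$ parabolic cylinder
functions. The uniqueness theorem for Laplace transforms completes the argument.
Parabolic cylinder functions had already been used by Logan et al.\ (1973) for
the limit laws of self-normalized sums.

In this note the integral is evaluated directly. Section 2 writes the product of
$n$ parabolic cylinder functions as a scale mixture of a single one. What remains
is an integral which does not involve $n$. In section 3 the derivative of its
truncated version with respect to the scale parameter is found in closed form.
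The main term has a simple pole, and passing this pole produces the indicator of
the event $U_n^2<x$. Section 4 takes the expectation and obtains the formula for
$n\ge2$ and all $\alpha>0$, with an improper integral if $\alpha\le1/2$. All that
we need about parabolic cylinder functions is derived from the integral
(\ref{def}).

The ingredients have the following sources. The identity (\ref{mix}) combines two
facts which Royen also uses, his formula (3.1) and the independence stated below.
The criterion for absolute convergence is also his. Writing a probability as the
mean of a discontinuous integral goes back to Dirichlet. The identity
(\ref{wronski}) is an analogue of Lommel's integral for Bessel functions, which
plays a similar part in the classical proof of Hankel's inversion theorem, see
Watson (1944, \S5.11 and chapter 14). The passage of the pole is the device
behind the Stieltjes inversion formula.

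Throughout, $X_1,\ldots,X_n$ are independent, $X_j$ has the gamma density
$t^{\alpha_j-1}e^{-t}/\Gamma(\alpha_j)$ with $\alpha_j>0$, and
\[
   \alpha=\sum_{j=1}^n\alpha_j\,,\qquad Y=\sum_{j=1}^nX_j\,,\qquad
   U^2=U_n^2=Y^{-2}\sum_{j=1}^nX_j^2\,,
\]
so that $n^{-1/2}\le U\le1$. We use the classical fact that $Y$ is
gamma$(\alpha)$-distributed and independent of the Dirichlet vector
$(X_1/Y,\ldots,X_n/Y)$. Powers take their principal values, and
$\omega=\sqrt{-i}=e^{-i\pi/4}$. The letter $C$ stands for constants which may
change from line to line. A.S.\ refers to Abramowitz and Stegun (1968).

\section{Some properties of parabolic cylinder functions}

For $a>0$ the parabolic cylinder function $D_{-a}$ is given by
\begin{equation}\label{def}
   h_a(w):=\int_0^\infty t^{a-1}e^{wt-t^2/2}\,dt
   =\Gamma(a)\,e^{w^2/4}D_{-a}(-w)\,,\qquad w\in\mathbb{C}\,,
\end{equation}
see (A.S.19.3.1) and (A.S.19.5.3). The function $h_a$ is entire, and
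$h_a'=h_{a+1}$. We write $h=h_\alpha$. Since the $t$-derivative of
$t^\alpha e^{wt-t^2/2}$ has integral zero over $(0,\infty)$,
\begin{equation}\label{ode}
   h''(w)=w\,h'(w)+\alpha\,h(w)\,.
\end{equation}
From $h_a(0)=2^{a/2-1}\Gamma(a/2)$ and the duplication formula (A.S.6.1.18),
\begin{equation}\label{kappa}
   \kappa:=h(0)\,h'(0)=\sqrt{\pi/2}\;\Gamma(\alpha)\,.
\end{equation}
Dropping the factor $e^{-t^2/2}$ in (\ref{def}) gives
\begin{equation}\label{left}
   |h_a(-w)|\le\Gamma(a)\,(\Re w)^{-a}\,,\qquad \Re w>0\,.
\end{equation}

We now compute the mean of $\exp\bigl((1+w)Y-U^2Y^2/2\bigr)$ in two ways, first
by the independence of the $X_j$ and then by the independence of $U$ and $Y$.
The result is the mixture identity
\begin{equation}\label{mix}
   \prod_{j=1}^n\frac{h_{\alpha_j}(w)}{\Gamma(\alpha_j)}
   =E\int_0^\infty\frac{y^{\alpha-1}}{\Gamma(\alpha)}\,e^{wy-U^2y^2/2}\,dy
   =\frac{E\bigl(U^{-\alpha}h(w/U)\bigr)}{\Gamma(\alpha)}\,.
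\end{equation}

\begin{lemma}\label{lem1}
For $|\Re w|\le|\Im w|$ we have, with constants depending only on $a$ and on
$\alpha$ respectively,
\begin{gather}
   |h_a(w)|\le C\bigl(|w|^{-a}+|w|^{a-1}|e^{w^2/2}|\bigr)
   \quad\text{if }|w|\ge1\,,\label{sharp}\\
   |h(w)|+|h'(w)|\le C\bigl(1+|w|^{\alpha}|e^{w^2/2}|\bigr)\,.\label{rough}
\end{gather}
\end{lemma}

\begin{proof}
Let $|w|\ge1$. By conjugation we may assume $\eta:=\Im w>0$, so that
$\eta\ge|w|/\sqrt2$. The integrand in (\ref{def}) has Gaussian decay in
horizontal strips, so by Cauchy's theorem we may integrate from $0$ to $i\eta$
and then horizontally to $i\eta+\infty$.

On the vertical part $t=iy$ with $0\le y\le\eta$, and
$\Re(wt-t^2/2)=-\eta y+y^2/2\le-\eta y/2$. This part contributes at most
$\Gamma(a)(2/\eta)^a$. On the horizontal part $t=w+r$ with real $r$. Here
$wt-t^2/2=(w^2-r^2)/2$ and $|w|/\sqrt2\le|t|\le|w|(1+|r|)$, so this part
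contributes at most
\[
   \sqrt2\,|w|^{a-1}|e^{w^2/2}|\int_{-\infty}^\infty(1+|r|)^a e^{-r^2/2}\,dr\,.
\]
This proves (\ref{sharp}). The cases $a=\alpha$ and $a=\alpha+1$ give
(\ref{rough}), because $h$ and $h'$ are bounded for $|w|\le1$.
\end{proof}

\section{A discontinuous integral}

For $R>0$ and $\Re b>0$ let
\begin{equation}\label{IR}
   I_R(b)=b^{\alpha}\int_0^{R\omega}h(bz)\,h(-z)\,e^{-z^2/2}\,dz\,.
\end{equation}

\begin{lemma}\label{lem2}
For positive $c\ne1$,
\begin{equation}\label{jump}
   \lim_{R\to\infty}\Im I_R(c)=
   \begin{cases}0\,,&c<1\,,\\ -\pi\kappa\,,&c>1\,.\end{cases}
\end{equation}
If $K\subset(0,\infty)$ is compact and $0<\delta<1$, then, with
$C=C(\alpha,K,\delta)$,
\begin{equation}\label{major}
   |I_R(c)|\le C\,|1-c^2|^{-\delta}\,,\qquad
   c\in K\setminus\{1\}\,,\ \ R\ge1\,.
\end{equation}
\end{lemma}

\begin{proof}
Consider the weighted Wronskian
\[
   W(b,z)=e^{-z^2/2}\bigl(b\,h'(bz)\,h(-z)+h(bz)\,h'(-z)\bigr)\,.
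\]
In its $z$-derivative the terms with $h'(bz)h'(-z)$ cancel, and there remains
\begin{align*}
   e^{z^2/2}\,\partial_zW
   ={}&\bigl(b^2h''(bz)-bz\,h'(bz)\bigr)h(-z)\\
      &-h(bz)\bigl(h''(-z)+z\,h'(-z)\bigr)\,.
\end{align*}
By (\ref{ode}) at $w=-z$ the last bracket equals $\alpha h(-z)$. Then (\ref{ode})
at $w=bz$ gives
\begin{equation}\label{wronski}
   \partial_zW(b,z)=(b^2-1)\,h''(bz)\,h(-z)\,e^{-z^2/2}\,.
\end{equation}
Equation (\ref{ode}) also shows that
$\partial_b\bigl(b^\alpha h(bz)\bigr)=b^{\alpha-1}h''(bz)$. Since
$W(b,0)=\kappa(1+b)$, differentiation of (\ref{IR}) yields
\[
   I_R'(b)=b^{\alpha-1}\,\frac{\kappa(1+b)-W(b,R\omega)}{1-b^2}\,,\qquad b\ne1\,.
\]
Let $\gamma$ consist of the two segments from $0$ to $(1-i)c$ and from $(1-i)c$
to $c$. As $I_R(b)\to0$ for $b\to0$, we obtain the exact formula
\begin{equation}\label{exact}
   I_R(c)=\kappa\int_\gamma\frac{b^{\alpha-1}}{1-b}\,db
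   -\int_\gamma\frac{b^{\alpha-1}}{1-b^2}\,W(b,R\omega)\,db\,.
\end{equation}

The first integrand is real on the positive axis and has a simple pole with
residue $-1$ at $b=1$. Move $\gamma$ onto this axis, keeping a small semicircle
below the pole if $c>1$. This shows that the first integral has imaginary part
$0$ for $c<1$ and $-\pi$ for $c>1$.

In the second integral the point $w=bR\omega$ satisfies
$-\pi/2\le\arg w\le-\pi/4$ and $\Re(w^2)=R^2\,\Im(b^2)$. Moreover
$|e^{-z^2/2}|=1$ at $z=R\omega$. So (\ref{left}) and (\ref{rough}) give
\begin{equation}\label{small}
   |W(b,R\omega)|\le C\bigl(R^{-\alpha}+e^{R^2\Im(b^2)/2}\bigr)\,,\qquad
   b\in\gamma\,,\ \ R\ge1\,,
\end{equation}
with one constant for all $c\in K$. Except at the end-points of $\gamma$ we have
$\Im(b^2)<0$. Hence the second integral tends to zero by dominated convergence,
and (\ref{jump}) follows.

By (\ref{exact}) and (\ref{small}) we also have
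\[
   |I_R(c)|\le C\int_\gamma\frac{|b|^{\alpha-1}}{|1-b^2|}\,|db|\,.
\]
On the first segment $b^2$ is purely imaginary, so $|1-b^2|\ge1$, and the
contribution is bounded for $c\in K$. On the second one $b=c-iy$ with
$0\le y\le c$, the factor $|b|^{\alpha-1}$ is bounded, and
\[
   |1-b|\,|1+b|\ge\max\bigl(|1-c^2|,\,y\bigr)\ge|1-c^2|^{\delta}\,y^{1-\delta}\,.
\]
Integration over $y$ gives (\ref{major}).
\end{proof}

\section{The integral representation of the cumulative distribution function of
$U^2$}

\begin{thm}\label{thm1}
Let $n\ge2$, and let $\alpha_1,\ldots,\alpha_n$ be any positive numbers with sum
$\alpha$. Then for every $x>0$
\begin{align}
   &P\{U_n^2\le x\}=\pi^{-3/2}\sqrt2\;\Gamma(\alpha)\,x^{(\alpha-1)/2}\,\cdot
   \label{main}\\
   &\int_0^\infty\Re\Biggl(\Bigl(\prod_{j=1}^n
   e^{-is^2/4}D_{-\alpha_j}(i\sqrt{i}\,s)\Bigr)
   e^{is^2/(4x)}D_{-\alpha}\Bigl(\frac{\sqrt{-i}\,s}{\sqrt{x}}\Bigr)
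   \sqrt{i}\Biggr)ds\,,\nonumber
\end{align}
where the integral is the limit of the integrals over $(0,S)$ as $S\to\infty$.
For $\alpha>1/2$ it converges absolutely.
\end{thm}

\noindent Remarks: Theorem 2 of Royen (2010) is the case $\alpha>1$, and
Greenwood's statistic belongs to $\alpha_1=\ldots=\alpha_n=1$. The condition
$n\ge2$, which is tacit there, only excludes the constant $U_1=1$. That case is
settled after the proof.

\begin{proof}
Let $J_S$ be the right-hand side of (\ref{main}) with the integral taken over
$(0,S)$. Substitute $z=\omega s/\sqrt{x}$ and put $R=S/\sqrt{x}$. Then
$i\sqrt{i}\,s=-\sqrt{x}\,z$, $-is^2=xz^2$ and $\sqrt{i}\,ds=i\sqrt{x}\,dz$. By
(\ref{def}), followed by (\ref{mix}) and (\ref{kappa}),
\begin{align}
   J_S&=-\frac{\sqrt2\,x^{\alpha/2}}{\pi^{3/2}}\;\Im\int_0^{R\omega}
   \Bigl(\prod_{j=1}^n\frac{h_{\alpha_j}(\sqrt{x}\,z)}{\Gamma(\alpha_j)}\Bigr)
   h(-z)\,e^{-z^2/2}\,dz\nonumber\\
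   &=-\frac1{\pi\kappa}\,E\bigl(\Im I_R(\sqrt{x}/U)\bigr)\,.\label{JS}
\end{align}
The expectation and the integral commute because $U$ and $z$ range over compact
sets on which the integrand is continuous.

We apply Lemma \ref{lem2} with $c=\sqrt{x}/U\in K=[\sqrt{x},\sqrt{nx}\,]$. Since
$U\le1$, we have $|1-c^2|\ge|U^2-x|$. Suppose that
\begin{equation}\label{moment}
   E\,|U^2-x|^{-\delta}<\infty\quad\text{for some }\delta\in(0,1)\,.
\end{equation}
Then $P\{U^2=x\}=0$, and dominated convergence in (\ref{JS}) gives
$J_S\to P\{\sqrt{x}/U>1\}=P\{U^2\le x\}$, which is (\ref{main}).

To check (\ref{moment}), write
\[
   U^2=B^2+(1-B)^2V\,,\qquad B=\frac{X_1}{Y}\,,\qquad
   V=\frac{X_2^2+\ldots+X_n^2}{(X_2+\ldots+X_n)^2}\,.
\]
The variable $V$ is independent of $(X_1,\,X_2+\ldots+X_n)$, hence of $B$. The
beta density $f$ of $B$ lies in $L^p(0,1)$ for some $p>1$. With $1/p+1/q=1$ and
$\delta=1/(4q)$, H\"older's inequality gives for all complex $\beta$
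\[
   E\,|B-\beta|^{-2\delta}
   \le\|f\|_p\Bigl(\int_0^1|t-\Re\beta|^{-1/2}dt\Bigr)^{1/q}\le4\|f\|_p\,.
\]
For fixed $V$ we can factor $U^2-x=(1+V)(B-\beta_1)(B-\beta_2)$. By the
Cauchy--Schwarz inequality the conditional mean of $|U^2-x|^{-\delta}$ is
therefore at most $4\|f\|_p$, which proves (\ref{moment}).

Finally, by (\ref{left}) and (\ref{sharp}) the integrand in (\ref{main}) is
$O(s^{-m})$ as $s\to\infty$, where
\[
   m=\alpha-\sum_{j=1}^n\max(-\alpha_j,\alpha_j-1)
    =\sum_{j=1}^n\min(2\alpha_j,1)\,.
\]
If $n\ge2$ and $\alpha>1/2$, then $m>1$.
\end{proof}

For completeness let $n=1$. If $x\ne1$, then (\ref{main}) is immediate from
(\ref{JS}) and (\ref{jump}). The atom $x=1$ has to be excluded, even for
$\alpha>1$, as we now show. The integrand of $I_R(1)$ is entire and real on the
real axis, so
\[
   \Im I_R(1)=-\int_0^{\pi/4}\Re\bigl(z\,h(z)\,h(-z)\,e^{-z^2/2}\bigr)\,d\theta\,,
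   \qquad z=Re^{-i\theta}\,.
\]
As $R\to\infty$, the inequality $|1-e^{-t^2/2}|\le t^2/2$ in (\ref{def}) gives
$z^\alpha h(-z)\to\Gamma(\alpha)$. On the path used in Lemma \ref{lem1} the
vertical part contributes at most $h(0)$ to $h(z)$. Hence, for $\alpha>1$,
\[
   z^{1-\alpha}e^{-z^2/2}h(z)
   =O(R^{1-\alpha})+\int_{-\Re z}^\infty(1+r/z)^{\alpha-1}e^{-r^2/2}\,dr
   \to\sqrt{2\pi}\,.
\]
Both limits are uniform in $\theta$. Thus $\Im I_R(1)\to-\pi\kappa/2$, and the
right-hand side of (\ref{main}) equals $1/2$, the midpoint of the jump of the
cdf.

\section*{References}
\begin{description}
\item[] Abramowitz, M. and Stegun, I. (1968) \emph{Handbook of Mathematical
Functions}, Dover, New York.
\item[] Burrows, P.M. (1979) Selected percentage points of Greenwood's statistic,
\emph{Journal of the Royal Statistical Society, Series A}, \textbf{142},
256--258.
\item[] Currie, I.D. (1981) Further percentage points of Greenwood's statistic,
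\emph{Journal of the Royal Statistical Society, Series A}, \textbf{144},
360--363.
\item[] Logan, B.F., Mallows, C.L., Rice, S.O. and Shepp, L.A. (1973) Limit
distributions of self-normalized sums, \emph{Annals of Probability} \textbf{1},
788--809.
\item[] Royen, T. (2010) The distribution of the square sum of Dirichlet random
variables and a table with quantiles of Greenwood's statistic, arXiv:1008.4059.
\item[] Stephens, M.A. (1981) Further percentage points for Greenwood's
statistic, \emph{Journal of the Royal Statistical Society, Series A},
\textbf{144}, 364--366.
\item[] Watson, G.N. (1944) \emph{A Treatise on the Theory of Bessel Functions},
2nd ed., Cambridge University Press, Cambridge.
\end{description}

\end{document}
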